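\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bmm}{\mathbf{m}}

\begin{document}
\title{Oracle Inequalities for Heavy-tailed Dependent Panels: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper gives a short proof of the oracle inequalities of Babii, Ball, Ghysels, and Striaukas for sparse-group LASSO panel regressions with heavy-tailed $\tau$-mixing data. We derive the underlying Fuk-Nagaev inequality from Taylor's formula for one convex Lipschitz function. The argument needs no coupling, no truncation, and no concentration inequality for independent variables. The pooled and fixed effects bounds then follow by completing a square. The moment conditions, mixing conditions, and rates are those of the original theorems.
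\end{abstract}

\section{Introduction}

We revisit the sparse-group LASSO (sg-LASSO) for high-dimensional panels in which both the tails and the serial dependence decay polynomially. The main theorem of \citet{bbgs}, henceforth BBGS, is an oracle inequality for the pooled estimator (their Theorem 3.1). Its probabilistic core is a Fuk-Nagaev inequality for $\tau$-mixing panels, and it has a companion for fixed effects (their Theorem 3.2). We prove all three results from first principles, by means of two simplifications.

\smallskip

First, we obtain concentration directly. BBGS cut each series into blocks, enlarge the probability space, and construct independent copies of the blocks with the coupling lemma of \citet{dp}. They then apply the inequality of \citet{fn} to the copies, with a variance bound from \citet{bgs-granger}. We replace both the coupling lemma and the theorem of Fuk and Nagaev by a single calculation, Lemma~\ref{lem:tail}. It follows the partial sums through a convex function that grows first exponentially, then like a power, and finally linearly. The exponential piece gives the Gaussian term, and the power gives the moment term. The linear piece makes the function Lipschitz, so the definition of $\tau$-mixing applies to it as it stands. The variance bound takes one use of H\"older's inequality.

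\smallskip

Second, we remove the case analysis from the regression argument. BBGS distinguish cases according to the size of the approximation error, work with two cones, and repeat much of the argument for fixed effects. Here one quadratic inequality, in Lemma~\ref{lem:det}, bounds the prediction and estimation errors together and covers both estimators.

\smallskip

Our argument is connected to several strands of earlier work. The alternating blocks are classical, and we take their length from \citet{bgs-granger} and BBGS. The covariance bound is a moment version of an inequality of \citet{dd}. Replacing the exponential in Chernoff's method by another convex function is an established idea; see, e.g., \citet{bentkus}. So is compensating each increment by a multiple of its variance, as in exponential supermartingales. The closest precedents for our concentration argument are \citet{mr} and \citet{dmr}, who prove Fuk-Nagaev inequalities for dependent data with convex test functions and Lindeberg's comparison to Gaussian sums. They assume stationarity, and their polynomial terms have exponents at most three and four, respectively. \citet{dm} avoid coupling through a martingale Rosenthal inequality, which yields a polynomial term in place of the Gaussian one. \citet{rio} and \citet{mf} treat martingales by truncation and Chernoff bounds, with far better constants than ours, while \citet{jirak} reduces causal processes to the independent case. We have not seen the argument of Lemma~\ref{lem:tail} elsewhere.

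\smallskip

On the regression side, the ingredients are standard and we claim only their arrangement. They are the basic inequality, as in \citet{brt}, decomposability of the penalty, as in \citet{nrwy}, and a lower eigenvalue bound with an $\ell_1$ tolerance, as in \citet{vdgb} and \citet{lw}. \citet{factor} give a related two-case argument, with sharper sparse-group rates under sub-Gaussian errors.

\smallskip

Section~\ref{sec:model} sets up the regression, Section~\ref{sec:oracle} states the oracle inequalities, and Section~\ref{sec:concl} closes the discussion. Appendix~\ref{app:proofs} derives the oracle inequalities from the Fuk-Nagaev inequality, which is proved in Appendix~\ref{app:conc}. The proofs use no result from the papers cited above.

\paragraph{Notation:} We write $[p]=\{1,\dots,p\}$, and $\vee$, $\wedge$ for the maximum and the minimum. The $L_q$ norm of a random variable is $\|\cdot\|_q$ and the $\ell_q$ norm of a vector is $|\cdot|_q$. For a matrix, $|\cdot|_\infty$ is the largest absolute entry. On $\R^{NT}$ we use $\langle\mathbf v,\mathbf w\rangle_{NT}=\mathbf v^\top\mathbf w/(NT)$ and the associated norm $\|\cdot\|_{NT}$. Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on the quantities $q,a,\tilde q,\tilde a,M,g,\gamma_{\min}$ introduced below.

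\section{High-dimensional panels}\label{sec:model}

For each entity $i\in[N]$ and period $t\in[T]$ we observe a response and covariates $x_{i,t}\in\R^p$. The covariates may be aggregates of high-frequency lags, but this plays no role in the proofs. Stack the responses in $\by\in\R^{NT}$ and the covariates in the $NT\times p$ matrix $\bX$. With $z_{i,t}=(1,x_{i,t}^\top)^\top$, the model is
\begin{equation*}
\by=\bmm+\bu,\qquad \E[u_{i,t}z_{i,t}]=0.
\end{equation*}
The signal $\bmm$ is arbitrary. It is approximated by $\bZ\rho$, where $\rho$ collects the intercept or intercepts $\alpha$ and the slopes $\beta\in\R^p$, and $\bZ$ is the corresponding design.

\smallskip

Let $\mathcal G$ be a partition of the penalized coordinates. As in BBGS, the groups have bounded size, say $|G|\le g^2$ for all $G\in\mathcal G$, where $g\geq1$. For $\gamma\in[0,1]$, the sg-LASSO penalty of \citet{simon} is
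\begin{equation*}
\Omega(r)=\gamma|r|_1+(1-\gamma)\sum_{G\in\mathcal G}|r_G|_2,
\end{equation*}
where $r_G$ is the subvector indexed by $G$. The effective sparsity $s(r)$ is defined by
\begin{equation*}
\sqrt{s(r)}=\gamma\sqrt{\#\{j:r_j\ne0\}}+(1-\gamma)\sqrt{\#\{G\in\mathcal G:r_G\neq0\}}.
\end{equation*}

\section{Oracle inequalities}\label{sec:oracle}

This section recalls the dependence coefficients and states the two theorems of BBGS.

\subsection{$\tau$-mixing}

Let $P_\xi$ be the law of an integrable random vector $\xi$, and $P_{\xi|\mathcal M}$ its conditional law given a $\sigma$-algebra $\mathcal M$. Let $\mathrm{Lip}_1$ be the class of real functions that are 1-Lipschitz for $|\cdot|_1$. The coefficient of \citet{dp} is
\begin{equation}\label{eq:tau}
\tau(\mathcal M,\xi)=\E\sup_{f\in\mathrm{Lip}_1}\left|\int f\,\dx P_{\xi|\mathcal M}-\int f\,\dx P_\xi\right|.
\end{equation}
A process $(\xi_t)$ with past $\mathcal M_t=\sigma(\xi_l:l\le t)$ has mixing coefficients
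\begin{equation*}
\tau_k=\sup_{\ell\ge1}\ \sup_{t+k\le t_1<\dots<t_\ell}\ \frac1\ell\,\tau\big(\mathcal M_t,(\xi_{t_1},\dots,\xi_{t_\ell})\big).
\end{equation*}
A few properties can be read off (\ref{eq:tau}). The coefficient is unaffected by a constant shift of $\xi$, and is multiplied by $|c|$ when $\xi$ is multiplied by $c$. It does not increase when $\xi$ is replaced by the sum of its coordinates, a 1-Lipschitz function, or when $\mathcal M$ is made smaller, by Jensen's inequality. Lastly, adjoining to $\mathcal M$ variables that are independent of $(\mathcal M,\xi)$ changes neither the conditional law nor the coefficient.

\subsection{Pooled regression}

In the pooled regression $\rho=(\alpha,\beta^\top)^\top\in\R^{1+p}$ and $\bZ$ has rows $z_{i,t}^\top$. The estimator $\hat\rho$ is any solution of
\begin{equation*}
\min_{r\in\R^{1+p}}\|\by-\bZ r\|_{NT}^2+2\lambda\Omega(r).
\end{equation*}
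The first two assumptions concern the data and the design. Stationarity is not required.

\begin{assumption}[Data]\label{as:data}
The arrays $(u_{i,t},x_{i,t})_{t\in[T]}$ are independent over $i$. For some $M\ge1$, uniformly over $i,t,j,l$ and $k\geq1$: (i) $\|u_{i,t}z_{i,t,j}\|_q\le M$ with $q>2$; (ii) the process $(u_{i,t}z_{i,t,j})_t$ has $\tau_k\le Mk^{-a}$ with $a>(q-1)/(q-2)$; (iii) $\|z_{i,t,j}z_{i,t,l}\|_{\tilde q}\le M$ with $\tilde q>2$; (iv) the process $(z_{i,t,j}z_{i,t,l})_t$ has $\tau_k\le Mk^{-\tilde a}$ with $\tilde a>(\tilde q-1)/(\tilde q-2)$.
\end{assumption}

\begin{assumption}[Covariance matrix]\label{as:cov}
Let $\hat\Sigma=\bZ^\top\bZ/(NT)$. All eigenvalues of $\Sigma=\E\hat\Sigma$ are at least $\gamma_{\min}>0$.
\end{assumption}

Tails and dependence enter the rates through
\begin{equation*}
\kappa=\frac{(a+1)q-1}{a+q-1}\qquad\text{and}\qquad\tilde\kappa=\frac{(\tilde a+1)\tilde q-1}{\tilde a+\tilde q-1}.
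\end{equation*}

\begin{assumption}[Regularization]\label{as:tuning}
For a given $\delta\in(0,1)$ and a sufficiently large constant $C$,
\begin{equation*}
\lambda\ge C\left\{\left(\frac{p}{\delta(NT)^{\kappa-1}}\right)^{1/\kappa}\vee\sqrt{\frac{\log(2p/\delta)}{NT}}\right\}.
\end{equation*}
\end{assumption}

This is the order of $\lambda$ prescribed by BBGS.\footnote{They leave the constant implicit, and their proof also needs it to be large. They write $\log(p/\delta)$, which is within a factor of two of $\log(2p/\delta)$ whenever $p\ge2$ or $\delta\le1/2$, and within a constant factor for any fixed $\delta$. The same comment applies to Assumption~\ref{as:tuning_fe}.} Put $s=s(\rho)$ and
\begin{equation*}
r_{N,T}^{\rm pooled}=\frac{s^{\tilde\kappa}p^2}{(NT)^{\tilde\kappa-1}}+p^2e^{-cNT/s^2},
\end{equation*}
where $c>0$ is a sufficiently small constant.

\begin{theorem}[BBGS, Theorem 3.1]\label{thm:pooled}
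Under Assumptions~\ref{as:data}, \ref{as:cov}, and \ref{as:tuning}, the bounds
\begin{align*}
\|\bZ(\hat\rho-\rho)\|_{NT}^2&\lesssim s\lambda^2+\|\bmm-\bZ\rho\|_{NT}^2,\\
|\hat\rho-\rho|_1&\lesssim s\lambda+\lambda^{-1}\|\bmm-\bZ\rho\|_{NT}^2+s^{1/2}\|\bmm-\bZ\rho\|_{NT}
\end{align*}
hold on an event of probability at least $1-\delta-O(r_{N,T}^{\rm pooled})$.
\end{theorem}

We count the intercept in $s$ because it is penalized. BBGS state the result with $s(\beta)$. For $\beta\ne0$ we have $s(\beta)\le s(\rho)\le4s(\beta)$, so the two statements are equivalent. The proof shows that the three terms of the second bound are the expansion of a single square.

\subsection{Fixed effects}

Now let $\alpha\in\R^N$, $\rho=(\alpha^\top,\beta^\top)^\top$, and $\bZ=(B,\bX)$, where $B$ is the $NT\times N$ matrix of entity indicators. Only the slopes are penalized, so we put $s=s(\beta)$ and let $\hat\rho$ solve
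\begin{equation*}
\min_{(w,b)\in\R^{N+p}}\|\by-Bw-\bX b\|_{NT}^2+2\lambda\Omega(b).
\end{equation*}
Following BBGS, we impose Assumption~\ref{as:cov} on the mean of the rescaled matrix
\begin{equation}\label{eq:gram_fe}
\hat\Sigma=\begin{pmatrix}I_N&\frac{1}{\sqrt NT}B^\top\bX\\[2pt] \frac{1}{\sqrt NT}\bX^\top B&\frac1{NT}\bX^\top\bX\end{pmatrix}.
\end{equation}

\begin{assumption}[Regularization]\label{as:tuning_fe}
For a given $\delta\in(0,1)$ and a sufficiently large constant $C$,
\begin{equation*}
\lambda\ge C\left\{\left(\frac{p\vee N^{\kappa/2}}{\delta(NT)^{\kappa-1}}\right)^{1/\kappa}\vee\sqrt{\frac{\log(2(p\vee N)/\delta)}{NT}}\right\}.
\end{equation*}
\end{assumption}

The remainder probability becomes
\begin{equation*}
r_{N,T}^{\rm fe}=\frac{(s\vee N)^{\tilde\kappa}\,p\,(p+N^{\tilde\kappa/2})}{(NT)^{\tilde\kappa-1}}+p(p\vee N)e^{-cNT/(s\vee N)^2}.
\end{equation*}

\begin{theorem}[BBGS, Theorem 3.2]\label{thm:fe}
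Under Assumption~\ref{as:data}, Assumption~\ref{as:cov} for (\ref{eq:gram_fe}), and Assumption~\ref{as:tuning_fe}, the bound
\begin{equation*}
\|\bZ(\hat\rho-\rho)\|_{NT}^2\lesssim(s\vee N)\lambda^2+\|\bmm-\bZ\rho\|_{NT}^2
\end{equation*}
holds on an event of probability at least $1-\delta-O(r_{N,T}^{\rm fe})$.
\end{theorem}

No separate regression argument is needed. After rescaling, the intercepts act as $N$ additional active coordinates.

\section{Conclusions}\label{sec:concl}

The oracle inequalities of BBGS reduce to two elementary calculations: a second-order Taylor bound and the completion of a square. Coupling can be dispensed with because $\tau$-mixing is defined through Lipschitz functions, and one such function already captures both the Gaussian and the polynomial tail. We have not optimized the constants, and we have not treated the debiased central limit theorem that BBGS build on these inequalities.

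\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}
{\LARGE\textbf{APPENDIX}}
\end{center}

\section{Proofs}\label{app:proofs}

We need one property of the penalty: for all vectors $r$ and $\Delta$,
\begin{equation}\label{eq:pen}
\Omega(r)-\Omega(r+\Delta)\le2\sqrt{s(r)}\,|\Delta|_2-\Omega(\Delta)\le2\sqrt{s(r)}\,|\Delta|_2-|\Delta|_1/g.
\end{equation}
Indeed, $|r_G|_2-|r_G+\Delta_G|_2+|\Delta_G|_2$ vanishes if $r_G=0$ and is at most $2|\Delta_G|_2$ otherwise. By the Cauchy-Schwarz inequality, its sum over $G$ is at most $2\sqrt{\#\{G:r_G\ne0\}}\,|\Delta|_2$. The same holds for the partition into singletons, and averaging with weights $1-\gamma$ and $\gamma$ gives the first inequality. The second follows from $|\Delta_G|_1\le g|\Delta_G|_2$.

The next lemma is deterministic and holds for any design.

\begin{lemma}\label{lem:det}
Let $\hat\rho$ minimize $\|\by-\bZ r\|_{NT}^2+2\lambda\Pi(r)$, where $\by=\bmm+\bu$, $\lambda>0$, and $\Pi$ is a real-valued penalty. Put $\hat\Sigma=\bZ^\top\bZ/(NT)$, and let $\Sigma$ be symmetric with eigenvalues at least $\gamma_{\min}$. Suppose that
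\begin{enumerate}
\item[(i)] $\Pi(\rho)-\Pi(\rho+\Delta)\le2\sqrt s\,|\Delta|_2-|\Delta|_1/g$ for every $\Delta$;
\item[(ii)] $|\bZ^\top\bu/(NT)|_\infty\le\lambda/(2g)$;
\item[(iii)] $s|\hat\Sigma-\Sigma|_\infty\le\gamma_{\min}/(64g^2)$.
\end{enumerate}
Then, with $R=\|\bmm-\bZ\rho\|_{NT}+2\lambda\sqrt{s/\gamma_{\min}}$,
\begin{equation*}
\|\bZ(\hat\rho-\rho)\|_{NT}\le2R\qquad\text{and}\qquad|\hat\rho-\rho|_1\le2gR^2/\lambda.
\end{equation*}
\end{lemma}

\begin{proof}
Put $\Delta=\hat\rho-\rho$, $D=\|\bZ\Delta\|_{NT}$, and $W=|\Delta|_1/g$. Compare the objective at $\hat\rho$ and at $\rho$, and use (i) and (ii):
\begin{align*}
D^2&\le2\langle\bmm-\bZ\rho,\bZ\Delta\rangle_{NT}+2\langle\bu,\bZ\Delta\rangle_{NT}+2\lambda\{\Pi(\rho)-\Pi(\hat\rho)\}\\
&\le2\|\bmm-\bZ\rho\|_{NT}D+4\lambda\sqrt s\,|\Delta|_2-\lambda W.
\end{align*}
Since $\gamma_{\min}|\Delta|_2^2\le\Delta^\top\Sigma\Delta\le D^2+|\hat\Sigma-\Sigma|_\infty|\Delta|_1^2$, condition (iii) gives
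\begin{equation*}
\sqrt s\,|\Delta|_2\le\sqrt{s/\gamma_{\min}}\,D+W/8.
\end{equation*}
Hence $D^2\le2RD-\lambda W/2$, that is, $(D-R)^2+\lambda W/2\le R^2$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pooled}]
The two bounds are the conclusion of Lemma~\ref{lem:det} with $\Pi=\Omega$, for which (i) is (\ref{eq:pen}). Apply Theorem~\ref{thm:fn} below to the $p+1\le2p$ coordinates of $u_{i,t}z_{i,t}$, with $v=NT\lambda/(2g)$. Under Assumption~\ref{as:tuning}, condition (ii) fails with probability at most
\begin{equation*}
2c_1(2g/C)^\kappa\delta+8p\,(\delta/2p)^{c_2C^2/(4g^2)},
\end{equation*}
and each term is at most $\delta/2$ when $C$ is large. Condition (iii) is trivial if $s=0$. Otherwise apply Theorem~\ref{thm:fn}, with exponents $\tilde q,\tilde a$ and $v=NT\gamma_{\min}/(64g^2s)$, to the $(p+1)^2$ entries of $z_{i,t}z_{i,t}^\top-\E[z_{i,t}z_{i,t}^\top]$. Centering preserves the mixing coefficients and at most doubles the norms, so (iii) fails with probability $O(r_{N,T}^{\rm pooled})$.
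\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fe}]
Use the design $(\sqrt NB,\bX)$ and divide the intercepts by $\sqrt N$. The fitted values are unchanged, and the Gram matrix becomes (\ref{eq:gram_fe}). Let $\Pi(w,b)=\Omega(b)$ and split $\Delta=(\Delta_w,\Delta_b)$ accordingly. Adding $0\le\sqrt N|\Delta_w|_2-|\Delta_w|_1/g$ to (\ref{eq:pen}) for $\beta$ and $\Delta_b$, and using the Cauchy-Schwarz inequality, gives condition (i) of Lemma~\ref{lem:det} with $s+N$ in place of $s$.

Besides the $p$ and $p^2$ panel averages, conditions (ii) and (iii) now involve, respectively, $N$ and $Np$ centered single-entity sums divided by $\sqrt NT$. Their summands are $u_{i,t}$ and $x_{i,t,j}-\E x_{i,t,j}$, which Assumption~\ref{as:data} covers because $z_{i,t,1}=1$. For such a sum, Theorem~\ref{thm:fn} with one entity gives, for $y>0$,
\begin{equation*}
\Pr\left(\bigg|\frac1{\sqrt NT}\sum_{t=1}^T\xi_t\bigg|>y\right)\le\frac{c_1N^{\kappa/2-1}}{(NT)^{\kappa-1}y^{\kappa}}+4e^{-c_2NTy^2},
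\end{equation*}
with $\tilde\kappa$ in place of $\kappa$ for the covariates. By the union bound, (ii) fails with probability at most
\begin{equation*}
\frac{c_1(2g)^\kappa(p+N^{\kappa/2})}{(NT)^{\kappa-1}\lambda^\kappa}+4(p+N)e^{-c_2NT\lambda^2/(4g^2)},
\end{equation*}
which is at most $\delta$ under Assumption~\ref{as:tuning_fe}, as in the preceding proof. Taking $y=\gamma_{\min}/(64g^2(s+N))$ shows in the same way that (iii) fails with probability $O(r_{N,T}^{\rm fe})$. Lemma~\ref{lem:det} and $s+N\le2(s\vee N)$ finish the proof.
\end{proof}

\section{Concentration inequalities}\label{app:conc}

We begin with a tail bound that allows arbitrary dependence.

\begin{lemma}\label{lem:tail}
Let $q>2$, $K=(q-1)2^{q-2}$, and $\varepsilon\in(0,1]$. Let $X_1,\dots,X_n\in L_q$ be centered, with $K\sum_k\E X_k^2\le\varepsilon$. Put $\mathcal F_k=\sigma(X_1,\dots,X_k)$, with $\mathcal F_0$ trivial. Then
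\begin{equation*}
\Pr\left(\sum_{k=1}^nX_k\ge4\right)\le e^{-1/\varepsilon}+\sum_{k=1}^n\Big\{K\E|X_k|^q+\tau(\mathcal F_{k-1},X_k)\Big\}.
\end{equation*}
\end{lemma}

\begin{proof}
Define
\begin{equation*}
f(x)=\int_{-\infty}^x\phi(z)^{q-1}\dx z,\qquad\text{where}\qquad
\phi(z)=\begin{cases}\varepsilon e^{z/\varepsilon},&z\le0,\\ (\varepsilon+z)\wedge1,&z>0.\end{cases}
\end{equation*}
The function $\phi$ is continuous, $0<\phi\le1$, and $0\le\phi'\le1\wedge(\phi/\varepsilon)$ except at one point. Thus $f$ is positive, increasing, convex, and 1-Lipschitz. Also $f(-1)\le e^{-1/\varepsilon}$ because $\phi^{q-1}\le\phi$, and $f(2)\ge1$ because $\phi=1$ on $[1,2]$.

For $z$ between $x$ and $x+y$ we have $\phi(z)\le2(\phi(x)\vee|y|)$. In $f''=(q-1)\phi^{q-2}\phi'$, use $\phi'\le\phi/\varepsilon$ if $|y|\le\phi(x)$ and $\phi'\le1$ otherwise. This gives $f''(z)\le2K\{f'(x)/\varepsilon+|y|^{q-2}\}$ for almost every such $z$. Since $f'$ is Lipschitz, Taylor's formula yields
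\begin{equation*}
f(x+y)\le f(x)+f'(x)\left(y+Ky^2/\varepsilon\right)+K|y|^q.
\end{equation*}
Put $d_k=K\E X_k^2/\varepsilon$, so that $\sum_kd_k\le1$. Setting $y=X_k$, taking expectations, and using convexity, we obtain for every fixed $x\in\R$
\begin{equation}\label{eq:step}
\E f(x+X_k)\le f(x)+f'(x)d_k+K\E|X_k|^q\le f(x+d_k)+K\E|X_k|^q.
\end{equation}

Now let $Y_k=-2+\sum_{l\le k}X_l+\sum_{l>k}d_l$. Then $Y_k=x+X_k$, where $x=Y_{k-1}-d_k$ is fixed given $\mathcal F_{k-1}$. Every translate $f(x+\cdot)$ belongs to $\mathrm{Lip}_1$. By (\ref{eq:tau}), replacing the conditional law of $X_k$ by its marginal law therefore changes $\E f(Y_k)$ by at most $\tau(\mathcal F_{k-1},X_k)$. Together with (\ref{eq:step}), this gives
\begin{equation*}
\E f(Y_k)\le\E f(Y_{k-1})+K\E|X_k|^q+\tau(\mathcal F_{k-1},X_k).
\end{equation*}
Sum over $k$. The lemma follows because $f(Y_0)\le f(-1)\le e^{-1/\varepsilon}$ and $\Pr(\sum_kX_k\ge4)=\Pr(Y_n\ge2)\le\E f(Y_n)$.
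\end{proof}

For independent variables the $\tau$ terms vanish, and rescaling gives the classical inequality of \citet{fn}, up to constants. The panel inequality of BBGS follows by applying the lemma to block sums.

\begin{theorem}\label{thm:fn}
Let $\xi_{i,t}\in\R^p$ be centered, with $(\xi_{i,t})_{t\in[T]}$ independent over $i\in[N]$. Suppose that $\|\xi_{i,t,j}\|_q\le M$ and that every process $(\xi_{i,t,j})_t$ has $\tau_k\le Mk^{-a}$ for $k\ge1$, where $M\ge1$, $q>2$, and $a>(q-1)/(q-2)$. Put $\kappa=((a+1)q-1)/(a+q-1)$. There are $c_1,c_2>0$, depending only on $M,q,a$, such that
\begin{equation*}
\Pr\left(\bigg|\sum_{i=1}^N\sum_{t=1}^T\xi_{i,t}\bigg|_\infty>v\right)\le c_1pNTv^{-\kappa}+4pe^{-c_2v^2/(NT)}\qquad\text{for all }v>0.
\end{equation*}
\end{theorem}

\begin{proof}
By the union bound we may take $p=1$. Fix $i$ and $1\le t<t+k\le T$, and let $\eta=\E[\xi_{i,t+k}\mid\xi_{i,t}]$. Then $\|\eta\|_q\le M$, and the identity function in (\ref{eq:tau}) gives $\|\eta\|_1\le Mk^{-a}$. With $\theta=(q-2)/(q-1)$, H\"older's inequality with exponents $q$, $q/(1-\theta)$, and $1/\theta$ shows that
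\begin{equation*}
|\E[\xi_{i,t}\xi_{i,t+k}]|\le\E\big[|\xi_{i,t}|\,|\eta|^{1-\theta}|\eta|^\theta\big]\le\|\xi_{i,t}\|_q\|\eta\|_q^{1-\theta}\|\eta\|_1^\theta\le M^2k^{-a\theta}.
\end{equation*}
A sum of $\ell$ consecutive terms of one series thus has variance at most $\sigma^2\ell$, where $\sigma^2=M^2(1+2\sum_{k\ge1}k^{-a\theta})$ is finite because $a\theta>1$.

Put $c_2=1/(64K\sigma^2)$, with $K$ as in Lemma~\ref{lem:tail}, and $\varepsilon=NT/(c_2v^2)$. If $\varepsilon>1$, the claimed bound exceeds $4/e>1$. So assume $\varepsilon\le1$, which forces $v\ge1$.

Cut each series into consecutive blocks of length $J$, the last possibly shorter. List the sums over the odd-numbered blocks of the first entity in time order, then those of the second entity, and so on. Call them $V_1,\dots,V_n$. Their lengths satisfy $\ell_k\le J$ and $\sum_k\ell_k\le NT$, and
\begin{equation*}
\E V_k^2\le\sigma^2\ell_k,\qquad\E|V_k|^q\le M^qJ^{q-1}\ell_k,\qquad\tau\big(\sigma(V_1,\dots,V_{k-1}),V_k\big)\le MJ^{-a}\ell_k.
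\end{equation*}
The second bound follows from Minkowski's inequality. For the third, blocks of other entities drop out by independence, and earlier listed blocks of the same entity end more than $J$ periods before block $k$ starts. Lemma~\ref{lem:tail} with $X_k=8V_k/v$ now gives
\begin{equation*}
\Pr\left(\sum_{k=1}^nV_k\ge\frac v2\right)\le e^{-c_2v^2/(NT)}+NT\left\{K(8M)^q\frac{J^{q-1}}{v^q}+8M\frac{J^{-a}}{v}\right\}.
\end{equation*}
Take $J=\lceil v^{(q-1)/(a+q-1)}\rceil$. Since $v\ge1$ and
\begin{equation*}
q-\frac{(q-1)^2}{a+q-1}=1+\frac{a(q-1)}{a+q-1}=\kappa,
\end{equation*}
the expression in braces is at most $\{2^{q-1}K(8M)^q+8M\}v^{-\kappa}$. The same bound holds with the signs reversed, and for the even-numbered blocks. If $|\sum_{i,t}\xi_{i,t}|>v$, one of these four signed sums is at least $v/2$. Adding the four bounds proves the theorem.
\end{proof}

\end{document}
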